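# Lower Bounds on the Number of Bellman Backups under One-Step Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Pursuit Iteration (VPI) builds new features from the value functions it has computed, yet its guarantee requires a number of iterations at least proportional to the horizon $H=1/(1-\gamma)$. We ask how far this number can be lowered by any procedure that sees the problem only through Bellman backups. We fix a constant bound on the transition densities, ask for a normalized Bellman residual of $H^{-2}$, and write $\ell=\ln H/\ln\ln H$. With one action, $O(\ell)$ exact backups suffice by a classical argument. We prove that with two actions every deterministic procedure needs $\Omega(\ell^{3/2})$. For state-value backups of zero-sum games we prove a bound of $\Omega(\ell^2)$, which extends to randomized procedures when the backups carry an arbitrarily small adversarial error. A computationally inefficient procedure uses $O(\log^2H)$ sufficiently accurate backups, even under the weaker averaged coefficient from the analysis of VPI. The optimal exponent of $\log H$ is therefore $2$ for games. For deterministic control it lies between $3/2$ and $2$.

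## 1 Introduction

Approximate value iteration solves a large Markov Decision Process (MDP) by a sequence of regressions, each of which approximates one Bellman backup [2]. The VPI algorithm of Farahmand and Precup [1] adds every regression output, and nonlinear transforms of it, to a dictionary. The number of iterations $K$ is thus also the depth of the learned representation. The analysis in [1] uses a one-step concentrability coefficient $C_{\nu\to\infty}$, exploits only the newest atom, and contains a term proportional to $\gamma^K$. It leaves open what can be gained from the other learned atoms.

Without concentrability, a chain of states rules out a horizon-free rate for methods that combine past backups linearly [3, 4]. For policy evaluation, past iterates span a Krylov space [5], and convergence can be superlinear. Xia and Wainwright [6] show this for reversible chains, and Moret [7] shows it for compact perturbations of the identity.

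For a nonlinear sup-norm contraction in dimension $k$, Chen, Li and Yannakakis [8, 9] reach residual $\varepsilon$ with $O(k\log(1/\varepsilon))$ queries. This is nearly optimal at high accuracy [10]. In fixed dimension, then, there is a geometric rate that does not depend on the discount factor. Since $C_{\nu\to\infty}^2$ acts as an effective dimension in policy evaluation, one might expect such a rate whenever concentrability is bounded.

We show that this expectation fails. We let a procedure choose each query as an arbitrary function of all earlier backups, which covers every choice of link functions in the population version of VPI. Our instances make the procedure search for one number, digit by digit. Each digit arrives through a chain of hidden states, and that chain cannot be explored until the previous digit is known. Convexity of the Bellman operator limits how many digits the construction can hide in an MDP, which is the source of the exponent $3/2$.

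The main contribution is Theorem 1. It implies that no deterministic backup procedure can replace the term $\gamma^K$ of [1] by $\mathrm{poly}(H)\exp(-aK^\beta)$ with constants $a>0$ and $\beta>2/3$. This holds with two actions, exact backups and $C_{\nu\to\infty}^2\le10$. For state-value backups of games, the residual cannot decay at such a rate with $\beta>1/2$. Theorem 3 attains $\beta=1/2$ for the residual, given unlimited computation and accurate backups. It needs only a first moment of the density bound, and Proposition 4 shows that no lower moment suffices.

## 2 Definitions

We scale the rewards so that $|r|\le1-\gamma$, that is, $Q_{\max}=1$. For a probability space $(\mathcal Z,\nu)$, write $\nu(f)=\int f\,d\nu$ and let $\|\cdot\|_\nu$ be the $L_2(\nu)$-norm. Let $\mathcal Q$ be the set of measurable functions $\mathcal Z\to[-1,1]$. All action sets are finite.

For *action-value backups*, as in [1], $\mathcal Z=\mathcal X\times\mathcal A$, $\nu=\nu_{\mathcal X}\otimes\pi_b$, and
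$$TQ(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,dP_{x,a}(y).$$
For *state-value backups* of a zero-sum game, $\mathcal Z=\mathcal X$ and
$$TQ(x)=\max_a\min_{a'}\Big[r(x,a,a')+\gamma\int Q\,dP_{x,a,a'}\Big].$$
The game is an MDP if the minimizer has one action. In both settings $Q^*$ is the fixed point of $T$.

### 2.1 Concentrability and Backup Procedures

**Definition 1 (Envelope).** In the two settings, respectively, let
$$c(x,a)=\sup_{y,a'}\frac1{\pi_b(a'|y)}\frac{dP_{x,a}}{d\nu_{\mathcal X}}(y),\qquad c(x)=\sup_{a,a',y}\frac{dP_{x,a,a'}}{d\nu}(y),$$
with $c=\infty$ where a density does not exist.

We always have $c\ge1$. The coefficient of [1] is $C_{\nu\to\infty}^2=\nu(c)$, so the condition $\nu(c)\le d$ is weaker than the uniform condition $c\le d$.

Given $Q,Q'$ and $z$ with $c(z)<\infty$, choose the actions that maximize the discrepancy between $Q$ and $Q'$. This gives a probability density $\varphi\le c(z)$ with
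$$|TQ(z)-TQ'(z)|\le\gamma\,\nu(\varphi\,|Q-Q'|).\tag{1}$$
If $c\le d$, Cauchy–Schwarz gives $\|T^2Q-TQ\|_\infty\le\gamma\sqrt d\,\|TQ-Q\|_\nu$. Since $\|TQ-Q^*\|_\infty\le H\|T^2Q-TQ\|_\infty$, every bounded $Q$ then satisfies
$$\|Q-Q^*\|_\nu\le H\sqrt d\,\|TQ-Q\|_\nu.\tag{2}$$

**Definition 2 (Backup Procedure).** A procedure knows $\mathcal Z$, $\nu$ and $\gamma$. It adaptively chooses $Q_1,\dots,Q_K\in\mathcal Q$ and receives answers $G_s$ with $\|G_s-TQ_s\|_\nu\le\eta$. It returns a bounded function $\hat Q$ or a deterministic policy. The backups are *exact* if $\eta=0$.

The procedure has unlimited computation, but it does not see individual transitions.

## 3 Delayed Search Construction

We first describe the idea. The unknown is the value $w$ of a *hub* state. The hub receives feedback through $n$ channels, each of length $L$. At the far end of each channel is a *sensor*, whose value depends on $w$. Sensor $k+1$ has a small bump at the point given by the first $k$ digits of $w$, and the weight of its channel sets the next digit. A procedure must locate the bump and then spend $L$ backups tracing the channel before it learns that weight.

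In a game, a bump can be placed anywhere, with height proportional to its width. In an MDP the sensors are convex in $w$, so a hidden bump needs a kink underneath it. All candidate locations must share the available change of slope. The $k$-th digit therefore uses about $k$ times as much precision, which leaves room for about $\sqrt\ell$ digits instead of $\ell$.

We treat three cases together:

- **(A)** MDPs with two actions, uniform $\pi_b$, and action-value backups;
- **(B)** MDPs with any finite number of actions and state-value backups;
- **(C)** games with state-value backups.

**Candidates.** Fix integers $L\ge n\ge1$. Put $B=100n^2L$ and $p=1/(L(n+1))$. Let $m_k=1/(nB^k)$ in cases A and B, and $m_k=1$ in case C. Define
$$\Delta_1=\frac1{20B},\qquad\Delta_{k+1}=\frac{m_k\Delta_k}{90nB}.$$
Form a tree of depth $n$ with root $t_0=1/2$. A node $t$ of depth $k-1$ has children $t+j\Delta_k$ for $j=1,\dots,B$. The nodes are distinct points of $[0.5,0.6]$. Let $\Gamma$ be the set of non-root nodes, and let the probability measure $\mu$ give mass $1/(nB^k)$ to each node of depth $k\ge1$.

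**States.** There are a hub $\mathsf h$, two absorbing states $\mathsf 0$ and $\mathsf 1$, a *gate* for each $t\in\Gamma$, and *layers* $X_1,\dots,X_L$, each a copy of $[0,1]$. The state distribution gives mass $1/5$ to each of $\mathsf h$, $\mathsf 0$, $\mathsf 1$, $\Gamma$ and $\bigcup_iX_i$. It is proportional to $\mu$ on $\Gamma$ and uniform on the layers.

Each layer $X_i$ has a hidden partition into *cells* $C_{0,i},\dots,C_{n,i}$, each of mass $p/5$. The only reward is $1-\gamma$ at $\mathsf 1$, so the absorbing states have values $0$ and $1$.

**Transitions.** Let $(\lambda_0,\dots,\lambda_n)$ be a probability vector.

- With probability $p$, the hub draws $k\sim\lambda$ and moves to a uniform point of $C_{k,L}$. Otherwise it stays put.
- For $i\ge2$, a point of $C_{k,i}$ moves to a uniform point of $C_{k,i-1}$ with probability $p$, and to the hub otherwise.
- At gate $t$, one action leads to the hub. The other leads to $\mathsf 1$ with probability $t$ and to $\mathsf 0$ otherwise.
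- The dynamics on $C_{k,1}$ are called *sensor $k$*.

**Sensors.** Let $g_k(w)$ be the value of sensor $k$ when the hub has value $w$. Sensor $1$ moves to $\mathsf 1$, so $g_1\equiv\gamma$. The *lottery* $\alpha w+\beta$ is the move to $\mathsf h,\mathsf 1,\mathsf 0$ with probabilities $\alpha,\beta,1-\alpha-\beta$.

Fix a path $t_0,\dots,t_n$ in the tree. For $1\le k<n$ put $\delta_k=\Delta_k/2$, and call $(t_k-\delta_k,t_k+\delta_k)$ the *window* of $t_k$. Sensors $0$ and $k+1$ are as follows.

- **(A)** With probability $1/2$, sensor $0$ moves to a gate drawn from $\mu$. Otherwise it moves to $\mathsf 0$. Thus $g_0(w)=\frac{\gamma^2}2\int\max(w,t)\,d\mu(t)$. Sensor $k+1$ uses $\mu+f_k$ in place of $\mu$, where $f_k$ is a signed measure of total mass zero with $|f_k|\le\mu$.
- **(B)** The actions of sensor $0$ are the lotteries given by the affine pieces of $\frac12\int\max(w,t)\,d\mu(t)$. Sensor $k+1$ has one more lottery, the line through the points of this graph at $t_k\pm\delta_k$. Its slope and intercept lie in $[0,1/2]$.
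- **(C)** Sensor $0$ is the lottery $(1+w)/4$. At sensor $k+1$, the maximizer takes this lottery or lets the minimizer choose between $w/2+(1+\delta_k-t_k)/4$ and $(1+\delta_k+t_k)/4$.

Every transition has density at most $5$ with respect to the state distribution. Hence $c\le10$ in all three cases.

## 4 Theoretical Analysis

Section 4.1 states the lower bounds, and Section 4.2 compares them with upper bounds. The proofs are given in the appendices.

### 4.1 Lower Bounds for Control and Games

**Theorem 1.** *Let $H$ exceed an absolute constant. Let $K\le\ell^{3/2}/50$ in cases A and B, and $K\le\ell^2/250$ in case C.*

*(i) For every deterministic procedure with $K$ exact backups, there is an instance with $c\le10$ on which*
$$\|\hat Q-Q^*\|_\nu\ge H^{-1/4}\qquad\text{and}\qquad\|T\hat Q-\hat Q\|_\nu>H^{-2}.\tag{3}$$

*(ii) In case A, if such a procedure returns a policy $\pi$, then $\|Q^*-Q^\pi\|_{1,\nu}\ge H^{-1/2}$ on some instance with $c\le10$.*

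*(iii) In cases B and C, fix any $\eta>0$. For every randomized procedure with $K$ backups, there are a finite instance with $c\le10$ and answers of error at most $\eta$ for which (3) holds with probability at least $0.9$.*

For rewards in $[0,1]$, the loss in (ii) is $\sqrt H$. At $K=\lfloor\ell^{3/2}/50\rfloor$ and $\beta>2/3$, the quantity $\exp(-aK^\beta)$ decays faster than every power of $H$. This gives the consequence for MDPs stated in the introduction. The one for games follows in the same way.

### 4.2 Upper Bounds

With one action, the atoms that VPI already stores beat these lower bounds. The next result specializes Moret's argument [7].

**Proposition 2.** *If there is one action and $c\le d$, the span of $T0,\dots,T^k0$ contains a function $Q$ with*
$$\|TQ-Q\|_\nu\le(4d/k)^{k/2}(H\sqrt d)^{4d}.$$

For $d=10$, residual $H^{-2}$ thus takes $O(\ell)$ exact backups. So control is strictly harder than evaluation for deterministic procedures.

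**Theorem 3.** *There is an absolute constant $a$ such that the following holds for $d\ge1$, $0<\varepsilon\le1/2$ and $\eta\le(\varepsilon/d)^a$. For every $\gamma$ and every operator of Section 2 with $\nu(c)\le d$, a deterministic procedure that knows $d$ finds $\hat Q$ with $\|T\hat Q-\hat Q\|_\nu\le\varepsilon$ using $O(d^2\log^2(d/\varepsilon))$ backups. If it is known that $c\le d$, then $O(d\log^2(d/\varepsilon))$ backups suffice.*

For $d=10$ and $\varepsilon=H^{-2}$, this matches case C up to a factor $O((\log\log H)^2)$. The procedure is not computationally efficient. It also queries functions away from the value iteration path, so implementing its backups by regression would need stronger approximation assumptions than those of [1].

The first moment that defines $C_{\nu\to\infty}$ is the lowest moment for which such a theorem holds.

**Proposition 4.** *Let $0<\alpha<1$ and $H=2L+2$ for an integer $L\ge1$. Every deterministic procedure with $L$ exact backups has residual at least $H^{-1-1/(1-\alpha)}/6$ on some one-action MDP with $\nu(c^\alpha)\le5$.*

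## 5 Conclusion

Bounded concentrability permits a number of backups that is polylogarithmic in the horizon. For deterministic control, it does not permit the horizon-free geometric rate available in fixed dimension. We determined the exponent of $\log H$ for state-value backups of games at fixed concentrability.

For MDPs we have not closed the gap between $3/2$ and $2$, and our bound for action-value backups does not cover randomized procedures. The optimal joint dependence on $d$ and $H$ is also not determined here.

## A Proof of Theorem 1

The adversary below is a resisting oracle in the sense of Nemirovski and Yudin [11]. Its randomized form uses the standard device of revealing one random component per query, as in [12].

Take $L=\lfloor\ell/10\rfloor$. Take $n=\lfloor\sqrt{\ell/20}\rfloor$ in cases A and B, and $n=\lfloor\ell/20\rfloor$ in case C. For large $H$ we have $nL\ge K$, so we may assume there are exactly $nL$ queries. We also have $\gamma\ge0.9$, $90nB\le\ell^4$ and $\ell^\ell\le H$.

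In case C, $\Delta_n\ge\ell^{-4n}$. In the other cases $m_k\ge\ell^{-4k}$, so $\Delta_n\ge\ell^{-4(1+\dots+n)}\ge\ell^{-4n^2}$. In all cases,
$$\Delta_n\ge H^{-1/5},\qquad m_n\ge H^{-1/5},\qquad p^{-L}\le\ell^{2L}\le H^{1/5}.\tag{4}$$

Write $\phi_k=g_k-g_0$. Call the sensors *admissible* for a path if
$$\phi_{k+1}(t_k)\ge m_k\Delta_k/10\qquad(1\le k<n).\tag{5}$$

**Lemma 5 (Steering).** *For admissible sensors there are weights $\lambda$ for which the hub has optimal value $t_n$. For $k\ge1$, the weight $\lambda_k$ depends only on $t_1,\dots,t_k$ and sensors $0,\dots,k$.*

*Proof.* The time $\tau$ to reach $X_1$ from the hub is the waiting time for $L$ consecutive successes of probability $p$. Its mean is $\sum_{i=1}^Lp^{-i}\le2p^{-L}$. By (4),
$$\theta:=\mathbb E\gamma^\tau\ge1-\mathbb E\tau/H\ge0.9.$$
The index of the cell reached has law $\lambda$ and is independent of $\tau$. The hub's value is therefore a zero of $D_n$, where
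$$D_k(w)=g_0(w)+\sum_{j=1}^k\lambda_j\phi_j(w)-w/\theta.$$
Each $g_j$ has slopes in $[0,1/2]$. As long as the weights are nonnegative with sum at most one, $D_k$ has slopes in $[-2,-1/2]$.

Define $\lambda_k=-D_{k-1}(t_k)/\phi_k(t_k)$, so that $D_k(t_k)=0$. Since $0\le g_0(t_1)\le0.4$,
$$0<\lambda_1=\frac{t_1/\theta-g_0(t_1)}{\gamma-g_0(t_1)}\le\frac{t_1}{\theta\gamma}<\frac34.$$
For $k\ge2$ we have $0<t_k-t_{k-1}\le B\Delta_k$, and so inductively $0<-D_{k-1}(t_k)\le2B\Delta_k$. By (5), $\phi_k(t_{k-1})\ge9nB\Delta_k$. As $\phi_k$ is $1/2$-Lipschitz, $\phi_k(t_k)\ge8nB\Delta_k$. Hence $0<\lambda_k\le1/(4n)$.

Let $\lambda_0$ take the remaining mass. The unique zero of $D_n$ is $t_n$. □

For a query $Q_s$, let $V_s=\max_aQ_s(\cdot,a)$ in case A, and $V_s=Q_s$ otherwise. A sensor is *silent* on the query if its backup equals that of sensor $0$.

**Lemma 6 (Hiding a Sensor).** *Let $1\le k<n$. Given $t_{k-1}$ and $kL$ queries, there are a child $t_k$ and a sensor $k+1$ that satisfies (5) and is silent on these queries. In cases B and C, every child satisfies (5), and each query breaks silence for at most one child.*

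*Proof. Case A.* Let $u_j=t_{k-1}+j\Delta_k$, so that $u_1,\dots,u_B$ are the children. Since $B>kL+2$, some nonzero $f\in\mathbb R^B$ satisfies
$$\sum_jf(j)=\sum_jf(j)u_j=\sum_jf(j)V_s(u_j)=0\qquad(s\le kL).$$
Scale it so that $\max_j|f(j)|=m_k$, and use it as $f_k$. The resulting sensor is silent.

The function $\psi(w)=\sum_jf(j)\max(w,u_j)$ vanishes outside $(u_1,u_B)$, and
$$\psi(u_{j-1})-2\psi(u_j)+\psi(u_{j+1})=\Delta_kf(j)\qquad(1\le j\le B).$$
So $|\psi|\ge m_k\Delta_k/4$ at some child. Take this child as $t_k$, and change the sign of $f$ if necessary. Then $\phi_{k+1}(t_k)=\gamma^2\psi(t_k)/2\ge m_k\Delta_k/10$.

*Cases B and C.* For a query $V$, put $u=V(\mathsf h)-V(\mathsf 0)$ and $v=V(\mathsf 1)-V(\mathsf 0)$. The lottery $\alpha w+\beta$ has backup $\gamma(V(\mathsf 0)+\alpha u+\beta v)$.

In case C, sensor $k+1$ exceeds sensor $0$ by $\frac\gamma4(\delta_kv-|u-t_kv|)_+$. This is zero unless $v>0$ and $u/v$ lies in the window of $t_k$. Also $\phi_{k+1}(t_k)=\gamma\Delta_k/8$.

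In case B with $v>0$, convexity shows that the new lottery wins only if $u/v$ lies in the window. Some convex combination of the old lotteries has the same slope as the new one and no larger intercept, so the new one never wins when $v\le0$. The kink at $t_k$ alone gives $\phi_{k+1}(t_k)\ge\gamma m_k\Delta_k/8$.

In both cases the windows of the $B>kL$ children are disjoint, which proves the claims. □

Give $C_{k,i}$ the *date* $(k-1)L+i$ for $k\ge1$, and give $C_{0,i}$ the date $\infty$. Let $U_{i,s}$ be the union of the cells of $X_i$ with date at least $s$. Query $s$ belongs to *phase* $k=\lceil s/L\rceil$. Its *masked answer* is the backup computed with two changes:

- sensors $k+1,\dots,n$ are replaced by sensor $0$;
- the mean of $V_s$ over each cell in $U_{i,s}$ is replaced by its mean over $U_{i,s}$.

**Lemma 7 (Delay).** *The masked answer to query $s$ in phase $k$ depends on the instance only through the cells of date at most $s$, sensors $0,\dots,k$, and $\lambda_1,\dots,\lambda_{k-1}$.*

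*Proof.* These data determine all the sets $U_{i,s}$. The backups at gates and absorbing states do not depend on the instance.

In $X_1$, the cells $C_{1,1},\dots,C_{k,1}$ have dates at most $s$, and all other points use sensor $0$. In $X_i$ with $i\ge2$, a cell of date at most $s$ leads to a cell of earlier date. Every other cell leads to a cell in $U_{i-1,s}$, so all remaining points of $X_i$ receive the same known answer.

At the hub, the cells $C_{j,L}$ with $j=0$ or $j\ge k$ lie in $U_{L,s}$. Only their total weight $1-\lambda_1-\dots-\lambda_{k-1}$ matters. □

*Proof of Theorem 1.* We use the following consequence of Lyapunov's convexity theorem [13, Theorem 5.5]. Given finitely many bounded functions on a nonatomic probability space, there is a set of any prescribed positive probability on which each function has its overall mean.

(i) On receiving query $s$, choose the cell of date $s$ inside the corresponding $U_{i,s}$ so that $V_1,\dots,V_s$ have the same means on it as on $U_{i,s}$. They then also have these means on the rest of $U_{i,s}$. Return the masked answer. At the end of phase $k<n$, choose $t_k$ and sensor $k+1$ by Lemma 6, and $\lambda_k$ by Lemma 5. Lemma 7 shows that each answer uses only choices already made.

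At the end, let $C_{0,i}$ be what remains of $X_i$. By induction, $V_s$ has the same mean on every cell in $U_{i,s}$. Each sensor is silent on the queries of all earlier phases. Thus every answer was exact, for each of the $B$ possible choices of $t_n$.

Let $u_1<u_2<u_3$ be consecutive children of $t_{n-1}$. By Lemma 5, the instances with $t_n=u_1$ and $t_n=u_3$ have hub values $2\Delta_n$ apart. On one of them $\|\hat Q-Q^*\|_\nu\ge\Delta_n/\sqrt5$. Now (4) and (2) give (3) for large $H$.

(ii) These two instances have opposite optimal actions at gate $u_2$, with gap $\gamma\Delta_n$. The returned policy is wrong there in one of them. The cell $C_{0,1}$ has mass $p/5$ and leads to that gate with probability $m_n/2$. By (4) and $p\ge\ell^{-2}$,
$$\|Q^*-Q^\pi\|_{1,\nu}\ge\gamma^2p\,m_n\Delta_n/10\ge H^{-1/2}.$$

(iii) Make the layers finite, with $N_0$ points per cell. Draw the partitions and the path independently and uniformly. First run the procedure on masked answers.

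Condition on its random seed, the path, and the cells of date less than $s$. By Lemma 7, $V_s$ is then fixed, and each cell in $U_{i,s}$ is a uniform subset of size $N_0$. The mean of $V_s$ over it has variance at most $1/N_0$. Take $N_0$ large in terms of $n,L,\eta$. By Chebyshev's inequality and a union bound, with probability at least $0.99$ masking changes no cell mean by more than $\eta$.

Given $t_{k-1}$, the choice of $t_k$ is independent of the first $kL$ queries, again by Lemma 7. By Lemma 6, the probability that some sensor fails to be silent before its phase is at most $n^2L/B=0.01$. The output is likewise independent of the last digit, so $|\hat Q(\mathsf h)-t_n|<\Delta_n/2$ has probability at most $1/B\le0.01$.

Now let the oracle return the masked answer whenever it is within $\eta$ of the true backup in sup norm, and the true backup otherwise. With probability at least $0.97$, this run coincides with the masked run and $\|\hat Q-Q^*\|_\nu\ge\Delta_n/(2\sqrt5)$. This implies (3). Averaging over instances completes the proof. □

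## B Proofs of Propositions 2 and 4

*Proof of Proposition 2.* The operator $A=\gamma P$ on $L_2(\nu)$ has squared Hilbert–Schmidt norm at most $d$. The span in question is $S=\mathrm{span}(r,Ar,\dots,A^{k-1}r)$. If $\dim S<k$, then $S$ is invariant and contains $Q^*$.

Otherwise, write vol for the volume of a parallelepiped and det for the product of singular values. Then
$$\min_{Q\in S}\|r-(I-A)Q\|_\nu=\frac{\mathrm{vol}(r,Ar,\dots,A^kr)}{\mathrm{vol}\big((I-A)r,\dots,(I-A)A^{k-1}r\big)}\le\|r\|_\nu\frac{\det(A|_S)}{\det((I-A)|_S)}.$$
The AM–GM inequality gives $\det(A|_S)\le(d/k)^{k/2}$.

On a subspace where $\|(I-A)v\|_\nu\le\|v\|_\nu/2$, we have $\|Av\|_\nu\ge\|v\|_\nu/2$, so its dimension is at most $4d$. Thus at most $4d$ singular values of $(I-A)|_S$ are below $1/2$. By (2), all are at least $1/(H\sqrt d)$. The denominator is therefore at least $2^{-k}(H\sqrt d)^{-4d}$. □

*Proof of Proposition 4.* Use the construction with $n=1$, $p=1$, no gates, and sensor $0$ leading to $\mathsf 0$. Give the hub and each layer mass $\xi=H^{-1/(1-\alpha)}$. Split each layer into two equal cells, and divide the remaining mass equally between the absorbing states. Then $c\le2/\xi$ everywhere and $c\le4$ at the absorbing states, so $\nu(c^\alpha)\le4+H\xi^{1-\alpha}=5$.

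Lemma 7 and the choice of cells in Appendix A apply unchanged. After $L$ queries, both $\lambda_1=0$ and $\lambda_1=1$ are consistent with the answers. They give hub values $0$ and $\gamma^{L+1}\ge1/2$. The error is at least $\sqrt\xi/4$ on one of them, and (2) gives residual at least $\xi/(4\sqrt2H)$. □

## C Proof of Theorem 3

The idea of querying a point that balances the candidate fixed points is due to Chen, Li and Yannakakis [8]. We apply it to tuples of sampled coordinates, using multiplicative weights [14]. A sample can miss a small set on which the error is large, so each round removes such errors by soft thresholding.

We obtain residual $7\varepsilon$, which suffices after rescaling. Put
$$M=(d+1)/\varepsilon^2,\qquad\zeta=\varepsilon^2/(16M),\qquad\bar d=2d+2.$$
For $\lambda\ge1$ define
$$\|f\|_{[\lambda]}=\inf_{\rho\ge0}\big\{\rho+\lambda\,\nu\big((|f|-\rho)_+\big)\big\}.$$
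This is a seminorm bounded by $\|f\|_\infty$. It is continuous and nondecreasing in $\lambda$. Call $F:\mathcal Q\to\mathcal Q$ *$b$-regular* if $|FQ(z)-FQ'(z)|\le\|Q-Q'\|_{[b(z)]}$ for all $z,Q,Q'$. By (1), $T$ satisfies this inequality with $b=c$ wherever $c$ is finite.

Let $h_j=2^{1-j}$, and let $J$ be the least integer with $h_J\le2\zeta$, so that $h_J>\zeta$. Let $N=\lceil30\bar d\rceil$, and let $R$ be the least integer above $3N\ln(8M/\varepsilon^2)$.

**Algorithm 1: Search$(\hat b)$.** Let $\omega$ be the law of $N$ independent pairs $(z_i,y_i)\sim\nu\otimes\mathrm{Unif}[-1,1]$. Repeat the following round $R$ times.

1. Choose $q_0\in\mathcal Q$ to minimize $\Phi(q)=\int\max_i|y_i-q(z_i)|\,d\omega$.
2. For $j=0,\dots,J$, query $q_j$ and let $W_j$ be $1-\varepsilon$ times the answer. Let $q_{j+1}(z)$ be the point nearest to $q_j(z)$ within distance $2\hat b(z)h_j$ of $W_j(z)$.
3. Query $W_J$.
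4. For each tuple, let $I$ maximize $|y_i-q_0(z_i)|$, and put
$$\chi=\mathrm{sign}\big(y_I-q_0(z_I)\big)\,\mathrm{sign}\big(W_J(z_I)-q_0(z_I)\big).$$
Multiply $\omega$ by $1+\chi/2$.

The minimizer in step 1 exists. Indeed, $\omega$ has bounded density with respect to its initial value, so $\Phi$ is convex and continuous on $L_2(\nu)$, where $\mathcal Q$ is weakly compact. Truncation to $[-1,1]$ does not increase $\Phi$, so $q_0$ is also an unconstrained minimizer.

For almost every tuple, $I$ is unique and $y_I\ne q_0(z_I)$. Differentiating $\Phi$ in the direction $\mathrm{sign}(W_J-q_0)$ therefore gives $\int\chi\,d\omega=0$. Hence $\omega$ remains a probability measure.

**Lemma 8.** *Let $F$ be $b$-regular, where $1\le\hat b\le b\le M$, $\nu(b)\le\bar d$ and $\int_{\{b>\hat b\}}b\,d\nu\le1/40$. Suppose the answer to each query $Q$ lies in $\mathcal Q$ and is within $\zeta$ of $FQ$ in sup norm. Then some query of Search$(\hat b)$ satisfies $\|FQ-Q\|_\infty\le3\varepsilon$.*

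*Proof.* Let $Q^\circ$ be the fixed point of the contraction $(1-\varepsilon)F$, and let $d\bar\nu=b\,d\nu$. In a given round, let $\rho\ge0$ be the least number with $\bar\nu(|q_0-Q^\circ|>\rho)\le1/10$. The set
$$Z=\{|q_0-Q^\circ|>\rho\}\cup\{b>\hat b\}$$
has $\bar\nu(Z)\le1/8$.

We claim that for $j\le J$,
$$|q_j-Q^\circ|\le\rho\ \text{ off }Z,\qquad\nu\big((|q_j-Q^\circ|-\rho)_+\big)\le h_j.$$
This holds for $j=0$. If it holds for $j$, regularity and $\zeta\le h_j$ give
$$|W_j-Q^\circ|\le(1-\varepsilon)\rho+2bh_j.\tag{6}$$
Off $Z$ we have $\hat b=b$. If $q_{j+1}>q_j$ at such a point, then
$$Q^\circ-\rho\le q_j<q_{j+1}=W_j-2bh_j\le Q^\circ+\rho.$$
The case $q_{j+1}<q_j$ is symmetric. On $Z$, (6) gives $|q_{j+1}-Q^\circ|\le\rho+4bh_j$. The excess over $\rho$ thus integrates to at most $4h_j\bar\nu(Z)\le h_{j+1}$, which proves the claim.

Taking $j=J$ in (6) gives
$$\|W_J-Q^\circ\|_\infty\le(1-\varepsilon)\rho+\varepsilon^2/4.\tag{7}$$
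If $\rho\le\varepsilon$ in some round, then $\|W_J-Q^\circ\|_\infty\le\varepsilon$. Since $\|FQ^\circ-Q^\circ\|_\infty\le\varepsilon$, the query $W_J$ has residual at most $3\varepsilon$.

Suppose instead that $\rho>\varepsilon$ in every round. Draw $N$ independent pairs with $z_i\sim\bar\nu/\bar\nu(\mathcal Z)$. Take $y_i$ uniform on an interval in $[-1,1]$ of length $\varepsilon^2/4$ that contains $Q^\circ(z_i)$. Their law $\omega^*$ has density at most $(8M/\varepsilon^2)^N$ with respect to the initial $\omega$.

In each round, minimality of $\rho$ gives $\bar\nu(|q_0-Q^\circ|\ge\rho)\ge1/10$. With $\omega^*$-probability at least $1-e^{-3}>0.95$, some $z_i$ lies in this set. On that event, by (7),
$$|y_I-q_0(z_I)|\ge\rho-\varepsilon^2/4,\qquad|y_I-W_J(z_I)|<\rho-\varepsilon^2/2.$$
So $W_J(z_I)$ and $y_I$ lie on the same side of $q_0(z_I)$, and $\chi=1$. Therefore
$$\mathbb E_{\omega^*}\ln(1+\chi/2)\ge0.95\ln1.5-0.05\ln2>1/3.$$
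The product of the $R$ factors $1+\chi/2$ has mean one under the initial $\omega$. Its mean under $\omega^*$ is thus at most $(8M/\varepsilon^2)^N$. Jensen's inequality gives $R/3\le N\ln(8M/\varepsilon^2)$, a contradiction. □

*Proof of Theorem 3.* The envelope $c$ is unknown and may be unbounded, so the procedure estimates it. It starts with $c_0\equiv1$ and repeats the following run.

1. Execute Search$(\hat b)$ with $\hat b=\min(2c_0,M)$. Before using an answer $G_k$, replace $G_k(z)$ by the nearest point $\tilde G_k(z)\in[-1,1]$ that satisfies
$$|\tilde G_k(z)-\tilde G_l(z)|\le\|Q_k-Q_l\|_{[M]}$$
for all earlier queries $l$ of this run. The constraint intervals meet pairwise by the triangle inequality, so they have a common point.
2. Let $c_1(z)$ be the least $\lambda\in[c_0(z),M]$ such that $|\tilde G_k(z)-\tilde G_l(z)|\le\|Q_k-Q_l\|_{[\lambda]}+\zeta$ for all $k,l$ in the run.
3. If $\nu(c_1-c_0)>1/80$, set $c_0=c_1$ and start another run. Otherwise return the query that minimizes $\|\tilde G_k-Q_k\|_\infty$.

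*Number of backups.* A run uses $R(J+2)=O(d\log^2(d/\varepsilon))$ queries. Let $K^*$ be the number of queries in $\lceil80d\rceil+1$ runs. Let $E$ be the set on which one of the first $K^*$ answers errs by more than $\zeta/2$. If the constant $a$ is large enough, Chebyshev's inequality gives
$$\nu(E)\le4K^*\eta^2/\zeta^2\le1/(80M).$$

Suppose $z\notin E$ and $c(z)\le M$. Then $|\tilde G_k(z)-TQ_k(z)|\le\zeta/2$ by induction on $k$. Indeed, the interval $TQ_k(z)\pm\zeta/2$ contains $G_k(z)$ and meets every constraint interval. It therefore contains the projection of $G_k(z)$ onto their intersection.

It follows that $c_0\le c_1\le c$ off $E$ in all these runs, the case $c(z)>M$ being immediate. Hence $\nu(c_1)\le d+1$. Each restart raises $\nu(c_0)$ by more than $1/80$, so the procedure stops within $K^*$ queries. If $c\le d$ is known, start from $c_0\equiv d$. Then $c_1=c_0$ off $E$, and one run suffices.

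*Accuracy.* In the last run put $b=\max(c_1,\hat b)\le2c_1$, so that $\nu(b)\le\bar d$. Where $b>\hat b$, we have $b=c_1\le2(c_1-c_0)$. Thus $\int_{\{b>\hat b\}}b\,d\nu\le1/40$.

Following McShane's extension formula [15], let $FQ(z)$ be the truncation to $[-1,1]$ of
$$\min_k\big\{\tilde G_k(z)+\|Q-Q_k\|_{[b(z)]}\big\}.$$
This operator is $b$-regular, and $\|FQ_k-\tilde G_k\|_\infty\le\zeta$ by the definition of $c_1$. The last run is therefore a valid run of Search on $F$.

By Lemma 8, the returned query has $\|\tilde G_k-Q_k\|_\infty\le4\varepsilon$. So $|TQ_k-Q_k|\le5\varepsilon$ outside $E\cup\{c>M\}$. This set has measure at most $(d+1)/M=\varepsilon^2$, and the residual on it is at most $2$. Hence $\|TQ_k-Q_k\|_\nu\le7\varepsilon$. □

## References

[1] A.-m. Farahmand and D. Precup. Value pursuit iteration. In *NIPS*, 2012.

[2] R. Munos and Cs. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

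[3] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

[4] J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. In *NeurIPS*, 2023.

[5] M. Petrik. An analysis of Laplacian methods for value function approximation in MDPs. In *IJCAI*, 2007.

[6] E. Xia and M. J. Wainwright. Krylov–Bellman boosting: Super-linear policy evaluation in general state spaces. arXiv:2210.11377, 2022.

[7] I. Moret. A note on the superlinear convergence of GMRES. *SIAM Journal on Numerical Analysis*, 34(2):513–516, 1997.

[8] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911, 2024.

[9] X. Chen, Y. Li, and M. Yannakakis. A decomposition theorem and a simple algorithm for contraction fixed points. arXiv:2611.01302, 2026.

[10] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026.

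[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[13] W. Rudin. *Functional Analysis*. McGraw-Hill, second edition, 1991.

[14] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[15] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.
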